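# The Ruin of Cover's Universal Gambling Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $C(x)$ be the length of the shortest program for the binary string $x$ on a universal prefix computer. Cover's universal gambling scheme divides all of its capital between the two possible next bits, in proportion to the sums of $2^{-C(y)}$ over the corresponding finite extensions $y$ of the past. Its capital satisfies $S^*(x)\ge 2^{\ell(x)-C(x)}$. We ask what this gambler takes home from a fair coin.

For every universal computer, the answer is nothing. Let $\underline C(n)$ be the least complexity of a string of length at least $n$. If $X$ is drawn from any computable measure $\mu$, and $S_\mu$ is the capital of the proportional gambler who knows $\mu$, then with probability one

$$S^*(X(n))/S_\mu(X(n))=2^{-(\kappa+o(1))\,\underline C(n)},$$

where $\kappa$ is a random variable with $0<\kappa<1$. For the fair coin $S_\mu\equiv1$, and the laws of $\kappa$ arising from different universal computers are weakly dense among all laws on $[0,1]$.

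We also show that the process defined by Cover's bets is concentrated on the 1-generic sequences, and that his capital is unbounded on some Martin-Löf random sequence.

## 1. Introduction

Cover's report [4] determines which distributions of final capital can be reached on a fair coin. It later constructs a universal scheme $b^*$, but does not ask which of these distributions $b^*$ reaches. That is our question.

The construction has two steps. First, a stake $2^{-C(y)}$ is left to ride on each finite string $y$, and the proceeds of completed bets are kept. The resulting capital [4, Eq. (67)] never falls below the stake on the empty string. Second, all idle money is reinvested in proportion to the bets still running. Cover states that this step cannot lower the capital. We shall see that on a fair coin it lowers the final capital to zero, although the bound $2^{\ell(x)-C(x)}$ of his Theorem 12 remains valid.

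The closest earlier work is that of Solomonoff [10]. His own prior stays within a constant factor of each computable gambler or does better. Cover's unnormalized weights lose their total mass as the length grows, and Solomonoff showed that they therefore fall behind, though extremely slowly. Loss of mass does not decide our question, because the reinvesting scheme loses no mass and its normalizing factor is unbounded. We know of no earlier result deciding whether this factor makes up the deficit. Theorem 3 shows that, on a logarithmic scale, it makes up a limiting fraction strictly between 0 and 1.

Wang, Agrawal and Ramdas [12] recently proved almost sure bankruptcy for many betting strategies used in statistical testing. Among mixtures of constant-proportion bets, they find that bankruptcy occurs exactly when no weight is put on not betting. The ruin studied here has a different time scale, set by the convergence of Chaitin's number $\Omega$. Our main tool is the limit theorem of Barmpalias and Lewis-Pye [2], which we extend to series with semicomputable terms and combine with martingale arguments.

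## 2. Preliminaries

We write $\ell(x)$ for length, $x(n)$ for the first $n$ bits, $\Lambda$ for the empty string, and $x\sqsubseteq y$ when $x$ is a prefix of $y$. The fair coin measure is $\lambda$, and $\log$ is to base 2. "Random," said of an individual sequence or real number, means Martin-Löf random for $\lambda$. The letter $c$ denotes positive constants that may change from line to line.

A *prefix function* is a partial recursive function with prefix-free domain. As in [4], it is *universal* if its shortest programs are at most a constant longer than those of any given prefix function. Fix a universal $U$, with complexity $C$, and put

$$m(x)=2^{-C(x)},\qquad Q(x)=\sum_{y\sqsupseteq x}m(y),\qquad \underline C(n)=\min_{\ell(x)\ge n}C(x).$$

The function $\underline C$ is an inverse of the busy beaver function. It tends to infinity more slowly than any unbounded nondecreasing recursive function.

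**Definition.** Cover's scheme, its process, and its capital are

$$b^*(u|x)=\frac{Q(xu)}{Q(x0)+Q(x1)},\qquad P^*(x(n))=\prod_{j<n}b^*(x_{j+1}|x(j)),\qquad S^*(x)=2^{\ell(x)}P^*(x).\tag{1}$$

**Remark.** The denominator printed in [4, Eq. (65)] is $Q(x)$. The accompanying text requires the proportions to sum to one, which gives (1); Schubert [9] also reads it this way. The printed version is treated in the remark after Theorem 3.

Since $Q(x0)+Q(x1)=Q(x)-m(x)$, we have

$$P^*(x)=\frac{Q(x)}{Q(\Lambda)}\,R(x),\qquad R(x(n))=\prod_{j<n}\Big(1-\frac{m(x(j))}{Q(x(j))}\Big)^{-1}.\tag{2}$$

Here $Q(\Lambda)\le1$, and the *reinvestment factor* $R$ increases along every sequence.

Enumerate the domain of $U$ without repetition as $p_0,p_1,\dots$, and set

$$\delta_n=2^{-\ell(p_n)},\qquad \Omega_n=\sum_{j<n}\delta_j,\qquad \Omega=\lim_n\Omega_n,\qquad r_n=\Omega-\Omega_n .$$

"Semicomputable" will mean computably approximable from below. We use three known results.

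**(A)** If $f\ge0$ is semicomputable and $\sum_x f(x)<\infty$, then $f\le cm$. Any effective list of requests for programs of lengths $l_i$, with prescribed outputs and $\sum_i2^{-l_i}\le1$, can be met by a prefix function. See [3, 5].

**(B)** The number $\Omega$ is random. A random real lies in only finitely many members of any uniformly effectively open sequence of sets whose measures have finite sum. See [3, 5].

**(C)** If $v_t$ is a computable nondecreasing sequence of rationals with finite limit $v$, then $(v-v_t)/r_t$ has a finite limit. This is the theorem of Barmpalias and Lewis-Pye [2]; for this form see [8] or [11, Theorem 1.7].

The second assertion of (B), and (C), relativize to any oracle relative to which $\Omega$ is random. Such oracles are supplied by the usual argument for van Lambalgen's theorem.

**Lemma 1.** *If $\mu$ is a computable probability measure, then $\Omega$ is random relative to $\mu$-almost every $X$.*

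**Proof.** Let $V_i^X$ be a universal oracle test, with $\lambda(V_i^X)\le2^{-i}$ for all $X$. The sets $\{\omega:\mu\{X:\omega\in V^X_{2i}\}>2^{-i}\}$ are uniformly effectively open. By Fubini's theorem they have measure at most $2^{-i}$. Thus $\Omega$ lies in only finitely many of them, and $\mu\{X:\Omega\in\bigcap_iV_i^X\}=0$. ∎

## 3. The process on which the scheme bets

The scheme $b^*$ is proportional gambling for the process $P^*$, so we first ask what this process produces. Say that a string *settles* a set $W$ of strings if it belongs to $W$ or has no extension in $W$. A sequence is *1-generic* if every recursively enumerable (r.e.) set is settled by one of its prefixes.

**Theorem 1.** *$P^*$-almost every sequence is 1-generic. Consequently $P^*$ is singular with respect to every computable probability measure.*

**Proof.** Generate a sequence by $b^*$, and mark each nonempty prefix $y$, as it appears, with probability $m(y)/Q(y)$. Starting at $x$, the probability that the next marked prefix is a given proper extension $y$ telescopes to

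$$\frac{m(y)}{Q(x)-m(x)}.\tag{3}$$

These probabilities sum to one. So the marked prefixes form an infinite Markov chain with transition law (3).

Let $W$ be r.e. Choose a partial recursive $\varphi$ that sends each string having an extension in $W$ to such an extension. By (A),

$$\sum_{y:\,\varphi(y)=w}m(y)\le c\,m(w).$$

Hence, among the proper extensions of any $x$, those that fail to settle $W$ weigh at most $c$ times as much as those in $W$. Each step of the chain therefore settles $W$ with conditional probability at least $1/(1+c)$. There are countably many $W$, so the first assertion follows.

Given a computable $\mu$, we can find effectively for each $x$ a proper extension $e(x)$ with $\mu(e(x))<4^{-\ell(x)}$. By the Borel–Cantelli lemma,

$$\text{for $\mu$-almost every $X$, only finitely many $x$ satisfy } e(x)\sqsubseteq X.\tag{4}$$

For each $n$, the set $\{e(x):\ell(x)\ge n\}$ is r.e. and contains an extension of every string. A 1-generic sequence has a prefix in each of these sets, so it violates the conclusion of (4). ∎

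Singularity already implies $P^*(X(n))/\mu(X(n))\to0$ with $\mu$-probability one. In particular the final capital on a fair coin is zero. The next two sections find the rate.

## 4. Tails of semicomputable series

In this section $X$ is any oracle relative to which $\Omega$ is random.

**Lemma 2.** *Let $[n_i,t_i)$ be a list of integer intervals, r.e. in $X$, with $\sum_i(\Omega_{t_i}-\Omega_{n_i})<\infty$. For each $\eta>0$, only finitely many of them satisfy $r_{t_i}\le(1-\eta)r_{n_i}$.*

**Proof.** We may take $\eta$ rational. The inequality places $\Omega$ in the open interval with left endpoint $\Omega_{n_i}$ and length $2(\Omega_{t_i}-\Omega_{n_i})/\eta$. Apply (B). ∎

Taking the intervals $[2^i,2^{i+1})$ gives the known slow variation of $r_n$:

$$r_{n+1}\sim r_n,\qquad r_{Ln}\sim r_n\quad\text{for each fixed integer }L\ge1.\tag{5}$$

Result (C) concerns the mass enumerated after a given *time*. We need the mass lying beyond a given *index*, when earlier terms may still be growing. Bounds up to constant factors are known for such tails (see [1, Theorem 3]), but we need a limit.

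**Theorem 2.** *Let $\Omega$ be random relative to $X$. If $a_j\ge0$ is semicomputable relative to $X$ and $\sum_ja_j<\infty$, then $r_n^{-1}\sum_{j\ge n}a_j$ converges to a finite limit.*

**Proof.** Write $A_n=\sum_{j\ge n}a_j$. Let $a_{j,t}\uparrow a_j$ be nonnegative rational approximations computable from $X$, and fix a rational $\epsilon>0$.

We keep delayed approximations $g_{j,t}$, starting with $g_{j,0}=0$. At stage $t$, call $n<t$ *eligible* if

$$\sum_{n\le j<t}(a_{j,t}-g_{j,t-1})>\epsilon\,(\Omega_t-\Omega_n).\tag{6}$$

If some $n$ is eligible, take the least one, *accept* the interval $[n,t)$, and put $g_{j,t}=a_{j,t}$ for $j$ in this interval. All other values stay unchanged.

The sums $v_t=\sum_jg_{j,t}$ are rational, nondecreasing and bounded. Let $v$ be their limit. By (C), $(v-v_t)/r_t$ tends to some finite $d$. By (6), the accepted intervals satisfy the hypothesis of Lemma 2. Put $G_n=\sum_{j\ge n}\lim_tg_{j,t}$. Since $g_{j,n}=0$ for $j\ge n$, we have $G_n\le v-v_n$.

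Fix $0<\eta<1$, and let $n'$ be the least integer with $r_{n'}\le(1-\eta)r_n$. Then $r_{n'}\sim(1-\eta)r_n$ by (5). By Lemma 2, when $n$ is large, no accepted interval $[l,t)$ has both $l\le n$ and $t\ge n'$.

This has two consequences. All increases after stage $n'$ occur at indices beyond $n$, so $v-v_{n'}\le G_n$. Also $n$ is ineligible at every stage $t\ge n'$, so letting $t\to\infty$ gives $A_n\le G_n+\epsilon r_n$. Together,

$$v-v_{n'}\le G_n\le A_n\le v-v_n+\epsilon r_n .$$

Divide by $r_n$, let $n\to\infty$, and then let $\eta\to0$. All limit points of $A_n/r_n$ lie in $[d,d+\epsilon]$. Since $\epsilon$ is arbitrary, there is only one. ∎

In particular,

$$\sum_{\ell(x)\ge n}m(x)\le c\,r_n.\tag{7}$$

We shall also use the standard relation (compare [1])

$$\underline C(n)\sim\log(1/r_n).\tag{8}$$

Indeed, (7) gives $\underline C(n)\ge\log(1/r_n)-O(1)$. Conversely, let $j=\lceil\log(1/r_n)\rceil$. From the first $j$ bits of $\Omega$ we can compute a $t$ with $r_t<2^{-j}$. Then $t>n$, and $C(0^t)\le j+O(\log j)$.

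## 5. The rate of ruin

Let $S_\mu(x)=2^{\ell(x)}\mu(x)$ be the capital obtained by betting the conditional probabilities of $\mu$.

**Theorem 3.** *Let $U$ be any universal prefix function, and let $X$ be distributed according to a computable probability measure $\mu$ on $\{0,1\}^\infty$. There are a constant $\epsilon>0$ and a random variable $\kappa$, both depending on $U$ and $\mu$, such that $\epsilon\le\kappa<1$ with probability one and*

$$\frac1{\underline C(n)}\,\log\frac{S_\mu(X(n))}{S^*(X(n))}\longrightarrow\kappa\tag{9}$$

*with probability one and in mean.*

The proof uses three lemmas. Statements about $X$ in this section hold with probability one. Let $\mathcal F_n$ be generated by $X(n)$, and put

$$Z_n=\frac{Q(X(n))}{\mu(X(n))},\qquad a_n=\frac{m(X(n))}{\mu(X(n))},\qquad A_n=\sum_{j\ge n}a_j .$$

Measured in units of $S_\mu$, $Z_n$ is the value of the original bets still alive at time $n$, and $a_n$ is the payoff of the bet completed at that time. By (2),

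$$\ln\frac{S^*(X(n))}{S_\mu(X(n))}=\ln Z_n+\ln R(X(n))-\ln Q(\Lambda),\qquad \ln R(X(n))=-\sum_{j<n}\ln\Big(1-\frac{a_j}{Z_j}\Big).\tag{10}$$

For $t\ge n$, summing over the extensions of positive probability gives

$$E[Z_t\,|\,\mathcal F_n]\le\frac1{\mu(X(n))}\sum_{y\sqsupseteq X(n),\ \ell(y)\ge t}m(y).\tag{11}$$

Thus $Z_n$ is a supermartingale, and $EZ_n\le cr_n$ by (7). Applying (A) to $\delta_{\ell(y)}\mu(y)$ gives

$$a_n\ge c\,\delta_n,\qquad Z_n\ge c\,r_n.\tag{12}$$

The sequence $a_n$ is semicomputable relative to $X$, and $EA_0\le1$. By Lemma 1 and Theorem 2 we may therefore define

$$\alpha=\lim_n A_n/r_n,\qquad \zeta=\liminf_n Z_n/r_n.\tag{13}$$

Both are positive by (12). Both are finite, the second by Fatou's lemma. We shall prove (9) with

$$\kappa=1-\alpha/\zeta .$$

We need the following familiar form of Fatou's lemma. For nonnegative measurable functions $f_n$ of $X$,

$$\liminf_n E[f_n|\mathcal F_n]\ge\liminf_n f_n.\tag{14}$$

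To obtain it, apply Lévy's martingale convergence theorem to $\min(N,\inf_{n\ge N}f_n)$ and let $N\to\infty$.

The first lemma says that a fixed fraction of the live stake is on bets that will not pay.

**Lemma 3.** *There is a constant $\epsilon>0$ such that $\alpha\le(1-\epsilon)\zeta$.*

**Proof.** With $e$ as in (4), let $\tilde m(w)=\sum_{e(y)=w}m(y)$. By (A), $f=m-\epsilon\tilde m$ is nonnegative for some $0<\epsilon<1$. Since $e(y)$ extends $y$, we have $\sum_{w\sqsupseteq x}\tilde m(w)\ge Q(x)$. Hence

$$(1-\epsilon)Z_n\ \ge\ \sum_{y\sqsupseteq X(n)}\frac{f(y)}{\mu(X(n))}\ \ge\ E\Big[\sum_{j\ge n}\frac{f(X(j))}{\mu(X(j))}\,\Big|\,\mathcal F_n\Big].$$

By (4), the sum inside the expectation equals $A_n$ for all large $n$. Divide by $r_n$ and apply (14). ∎

The main difficulty is that $\zeta$ is only a lower limit. Payoffs arriving while $Z_n/r_n$ is large contribute less to (10). We show next that excursions above $\zeta$ are short, when time is measured by $r_n$.

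**Lemma 4.** *For every rational $q>\zeta$ and every $\eta>0$, the following holds for all large $n$: if $Z_j>qr_j$ throughout an interval $[n,t)$, then $r_t>(1-\eta)r_n$.*

**Proof.** Fix a positive rational $q$. Take computable nonnegative rational approximations $m_t\uparrow m$, with $m_t(y)=0$ when $\ell(y)\ge t$. Put

$$Z_{n,t}=\sum_{y\sqsupseteq X(n)}\frac{m_t(y)}{\mu(X(n))},\qquad B=\{n:\ Z_{n,t}>q(\Omega_t-\Omega_n)\text{ for some }t>n\}.$$

The set $B$ is r.e. in $X$ and contains every $n$ with $Z_n>qr_n$. By Lemma 1 and Theorem 2, the limit

$$\beta=\lim_n\frac1{r_n}\sum_{j\ge n,\ j\in B}\delta_j\tag{15}$$

exists. We claim that $\zeta\ge q\beta$. The argument is a conditional version of Riesz's rising sun lemma.

Let $\sigma_0=n$. If $\sigma_i\in B$, let $\sigma_{i+1}$ be the least $t$ witnessing this; otherwise let $\sigma_{i+1}=\sigma_i+1$. The value of $\sigma_{i+1}$ is determined by $X(\sigma_i)$, so each $\sigma_i$ is a bounded stopping time. Since $Z_{j,t}$ involves only strings shorter than $t$, (11) gives $Z_j\ge Z_{j,t}+E[Z_t|\mathcal F_j]$. Whether or not $\sigma_i\in B$, it follows that

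$$Z_{\sigma_i}\ \ge\ q\sum_{j\in B\cap[\sigma_i,\sigma_{i+1})}\delta_j+E[Z_{\sigma_{i+1}}|\mathcal F_{\sigma_i}].$$

Iterating and using monotone convergence,

$$Z_n\ge q\,E\Big[\sum_{j\ge n,\ j\in B}\delta_j\,\Big|\,\mathcal F_n\Big].$$

The claim now follows from (14).

If $q>\zeta$, we therefore have $\beta<1$. For any interval $[n,t)\subseteq B$, subtracting the tail in (15) at $t$ from the tail at $n$ yields

$$r_n-r_t=\beta(r_n-r_t)+o(r_n),$$

uniformly in $t$. Hence $r_n-r_t=o(r_n)$. There are only countably many $q$, so the lemma follows. ∎

Short excursions could still matter if they were numerous. The upcrossing inequality excludes this.

**Lemma 5.** *We have $\ln Z_n\sim\ln r_n$ and $\ln R(X(n))\sim(\alpha/\zeta)\ln(1/r_n)$.*

**Proof.** For rational $0<\rho<1$, divide time into the deterministic blocks

$$I_k=\{n:\rho^{k+1}<r_n\le\rho^k\}.$$

By (5) these are nonempty for large $k$, and we consider only such $k$. The maximal inequality for nonnegative supermartingales gives

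$$\Pr\Big\{\max_{n\in I_k}Z_n\ge k^2\rho^k\Big\}\le c/k^2 .$$

The Borel–Cantelli lemma and (12) now prove the first assertion.

By (5) and (13), $A_{j+1}/A_j\to1$. Thus $a_j/r_j\to0$ and $a_j/r_j\sim\alpha\ln(A_j/A_{j+1})$. Summing,

$$\sum_{j<n}a_j/r_j\sim\alpha\ln(1/r_n).\tag{16}$$

Also $a_j/Z_j\to0$ by (12). In view of (10), it suffices to prove

$$\sum_{j<n}a_j/Z_j\sim(\alpha/\zeta)\ln(1/r_n).\tag{17}$$

The upper bound follows from (16) and the definition of $\zeta$.

For the lower bound, fix rationals $0<q<q'$ and $q/q'<\rho<1$. Let $N_k$ be the number of upcrossings of $[q\rho^k,q'\rho^{k+1}]$ made by $Z$ within $I_k$. Applying the maximal inequality at the start of each upcrossing gives Dubins' bound [6],

$$\Pr\{N_k\ge i\,|\,\mathcal F_{\min I_k}\}\le\big(q/(q'\rho)\big)^i .$$

So the conditional first and second moments of $N_k$ are uniformly bounded. Moreover $N_k$ is determined before the next block starts. By the strong law for martingale differences,

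$$\sum_{k\le K}(N_k+1)=O(K).\tag{18}$$

This holds simultaneously for all rational choices of $q,q',\rho$.

Now suppose $q>\zeta$, and call $j$ *high* if $Z_j>q'r_j$. Split $\{j\in I_k:Z_j>qr_j\}$ into maximal runs of consecutive integers. A run containing a high time completes an upcrossing, unless it begins at $\min I_k$. Hence at most $N_k+1$ runs contain high times.

For each run $[n,t)$, (13) and Lemma 4 give

$$A_n-A_t=\alpha(r_n-r_t)+o(r_n)=o(\rho^k),$$

uniformly over the runs as $k\to\infty$. Therefore

$$\sum_{j\in I_k,\ j\text{ high}}a_j/r_j\le (N_k+1)\,o(1).$$

By (18), the high times contribute only $o(\ln(1/r_n))$ to (16). At all other times $a_j/Z_j\ge a_j/(q'r_j)$. So the left side of (17) is at least $(\alpha/q'-o(1))\ln(1/r_n)$. Let $q$ and $q'$ decrease to $\zeta$. ∎

**Proof of Theorem 3.** Substitute Lemma 5 in (10) and use (8). This gives (9) with probability one, with $\kappa=1-\alpha/\zeta$. We have $\kappa\ge\epsilon$ by Lemma 3, and $\kappa<1$ because $\alpha>0$ and $\zeta<\infty$.

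For convergence in mean, let $L_n=\log\big(\mu(X(n))/P^*(X(n))\big)$. Since $P^*\ge Q$, (12) bounds $L_n$ above by $\log(1/r_n)$ plus a constant. Markov's inequality gives $\Pr\{L_n<-s\}\le2^{-s}$. Thus $L_n/\underline C(n)$ is uniformly integrable. ∎

**Corollary.** *For computable $\mu$, the relative entropy of $\mu$ with respect to $P^*$ on the first $n$ bits is $(E\kappa+o(1))\,\underline C(n)$, where $0<E\kappa<1$.*

For Solomonoff's prior the same quantity is bounded [10].

**Remark.** With the denominator $Q(x)$ in (1), the factor $R$ is absent. The first assertion of Lemma 5 then gives (9) with limit 1. Reinvestment recovers exactly the fraction $\alpha/\zeta$ of this logarithmic loss.

**Example 1 (Fair coin).** Here $S^*(X(n))=2^{-(\kappa+o(1))\underline C(n)}$ with probability one. The scheme that keeps its winnings has capital at least $m(\Lambda)$, so it is eventually ahead of $b^*$ by a factor tending to infinity.

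**Example 2 (Recursive sequence).** Let $\mu$ be the point mass at a recursive sequence $x$. Then $S^*(x(n))=2^{\,n-(\kappa+o(1))\underline C(n)}$ for a number $0<\kappa<1$. Even on $000\ldots$, the gambler forfeits an unbounded number of doublings.

**Example 3 (Unknown bias).** Let $\mu$ be the uniform mixture of the Bernoulli processes, so that $S_\mu$ is the capital earned by Laplace's rule of succession. For Lebesgue-almost every bias, $S_\mu/S^*\to\infty$ with probability one.

## 6. Approximating an arbitrary distribution of the exponent

A change of computer changes $m$ and $Q$ only by bounded factors. Its effect on the exponent is much greater.

**Theorem 4.** *Let $F$ be any probability distribution on $[0,1]$. There is a sequence of universal prefix functions whose exponents $\kappa$, for the fair coin, converge in distribution to $F$.*

**Proof.** Let $D=2^d$, and let $\theta$ map $\{0,1\}^d$ into $\{0,1/D,\dots,1\}$. The laws of the variables $1-\theta(X(d))$ are weakly dense, so it suffices to approximate one of them.

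For each $i\ge1$ and $0\le j<D$, put $N=2(Di+j)$. For every $x$ of length $N$, assign the weight $\delta_i2^{-N}/D$ to

$$x\quad\text{if } j<D\,\theta(x(d)),\qquad\qquad x0^{N+1}\quad\text{otherwise}.$$

All these strings are distinct; note that the first kind have even length and the second odd length. The weights are powers of two with total at most one. Call the resulting function $m'$, and let $V$ be a prefix function realizing it, as in (A).

Define $U_L(0p)=V(p)$ and $U_L(10^Lp)=U(p)$. Then $U_L$ is universal, with weights $\frac12\max(m',2^{-L}m)$. By (C), applied in both directions, the remainders of its halting probability are asymptotic to a positive multiple of $r_n$. Constant factors do not affect $\alpha/\zeta$. We may therefore compute its exponent as $1-\alpha_L/\zeta_L$, using (13) with the original $r_n$ and the weights $\max(m',2^{-L}m)$.

Let $Z'_n$ and $A'_n$ be formed from $m'$. Every pair $(i,j)$ with $N\ge n$ contributes $\delta_i/D$ to $Z'_n$. Only pairs with $2N+1\ge n$ contribute to $EZ'_n$, each by $\delta_i/D$. By (5),

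$$Z'_n\ge(1-o(1))r_n,\qquad EZ_n'\le(1+o(1))r_n .$$

With probability one, only finitely many strings of the second kind are prefixes of $X$. Hence $A'_n/r_n\to\theta(X(d))$.

The maximum of $m'$ and $2^{-L}m$ lies between $m'$ and their sum. Using (7) and Fatou's lemma, we obtain

$$\zeta_L\ge1,\qquad E\zeta_L\le1+c2^{-L},\qquad \theta(X(d))\le\alpha_L\le\theta(X(d))+2^{-L}\alpha,$$

where $c$ and $\alpha$ belong to $U$. Thus $1-\alpha_L/\zeta_L\to1-\theta(X(d))$ in probability. ∎

Taking the point masses at 0 and 1 shows that the invariance theorem for $C$ has no counterpart for $S^*$.

**Corollary.** *For each $0<\eta<1$ there are two universal prefix functions whose capitals satisfy, with fair coin probability at least $1-\eta$,*

$$S_1^*(X(n))/S_2^*(X(n))\ge2^{(1-\eta)\underline C(n)}\quad\text{for all large }n.$$

## 7. A random sequence on which the scheme wins

The scheme that keeps its winnings is a semicomputable martingale, so by Schnorr's theorem it is bounded on every random sequence [5]. One might expect the same of a scheme that is almost surely ruined. Hutter and Muchnik [7] found that the predictions of some universal semimeasures fail to converge on some random sequences. Here the capital itself misbehaves, for every choice of computer.

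**Theorem 5.** *For every universal prefix function there is a Martin-Löf random sequence $x$ with $\limsup_n S^*(x(n))=\infty$.*

**Proof.** Let $\mathcal P$ be the complement of a level of a universal test, with $\lambda(\mathcal P)>0$. It consists of random sequences and is the set of paths through a recursive tree. Let $\mathcal P_n$ be the set of sequences whose first $n$ bits lie in the tree. Theorem 2, applied to $\lambda(\mathcal P_j\setminus\mathcal P_{j+1})$, gives

$$\lambda(\mathcal P_n\setminus\mathcal P)\le cr_n.\tag{19}$$

Call a string *viable* if its cylinder meets $\mathcal P$ in positive measure. We shall show that every viable $\sigma$ has viable proper extensions with arbitrarily large capital. Iterating from $\Lambda$ then proves the theorem, because $\mathcal P$ is closed.

By Lemma 5 and the positivity of $\alpha/\zeta$, there are a rational $0<\theta<1$, an integer $n_0\ge\ell(\sigma)$, and a set $G\subseteq\mathcal P$ of extensions of $\sigma$, with $\lambda(G)>0$, such that

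$$R(X(n))\ge r_n^{-2\theta}\qquad(X\in G,\ n\ge n_0).$$

For $k\ge1$, let $H_k$ be the set of $n\ge1$ with $\lfloor2^k\Omega_n\rfloor>\lfloor2^k\Omega_{n-1}\rfloor$. It has at most $2^k$ elements and is nonempty for large $k$. Its largest element $n_k$ satisfies $r_{n_k}\le2^{-k}$, so $n_k\to\infty$. Put $j_k=\lceil(1-\theta)k\rceil$.

For every $k$, every $n\in H_k$, and every $y$ of length $n$, add the weight $k^{-2}2^{-k-n}$ to the string $y0^{j_k}$. The resulting function is semicomputable and summable, so (A) applies. For large $k$ and $X\in G$, let $\tau=X(n_k)0^{j_k}$. By (2) and the monotonicity of $R$,

$$S^*(\tau)\ \ge\ 2^{\ell(\tau)}m(\tau)R(X(n_k))\ \ge\ c\,k^{-2}2^{j_k-k}\,2^{2\theta k}\ \ge\ c\,k^{-2}2^{\theta k},$$

with $c$ independent of $k$ and $X$.

The cylinders of these strings $\tau$ lie in $\mathcal P_{n_k}$, and their union has measure at least $\lambda(G)2^{-j_k}$. By (19), $\lambda(\mathcal P_{n_k}\setminus\mathcal P)=O(2^{-k})$, which is smaller for large $k$. So for every large $k$, one of the strings $\tau$ is viable. ∎

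## 8. Conclusions

Cover's reinvesting scheme bets as though the sequence were 1-generic. On every computable source it almost surely falls behind the gambler who knows the source, by $(\kappa+o(1))\underline C(n)$ doublings with $0<\kappa<1$. This loss is far too slow to affect the exponential growth rates proved in [4]. It is enough to ruin the gambler on a fair coin, and it makes his capital depend on the computer by more than a constant factor.
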